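# Optimal Cramér Zones for Estimators of Trimmed L-functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a heavily trimmed $L$-statistic whose weight function is Lipschitz and does not vanish at both trimming points. Let the quantile function be Hölder of order $\varepsilon\le1$ near these points. Gribkova proved that this statistic, normalized by its asymptotic standard deviation $\sigma/\sqrt n$, has normal tails for $x=o(n^{\varepsilon/(2(2+\varepsilon))})$. She compared it with a Winsorized $L$-statistic which has normal tails for $x=o(n^{1/6})$ but cannot be computed from the data. We ask whether some estimator does as well, and at what price. We show that an estimator based on $n$ observations can have normal tails on the scale $\sigma/\sqrt{n-d}$, $0\le d\le n/2$, for all such distributions exactly in the zones $x=o(\max\{n^{\varepsilon/(2(2+\varepsilon))},d^{\varepsilon/4}\})$. Thus, for $d=0$, Gribkova's zone is optimal among all estimators, and the zone $o(n^{1/6})$ can be recovered with $d=o(n)$ if and only if $\varepsilon>2/3$. The wider zones are attained by Winsorizing at the quantiles of $d$ held-out observations. For $x=o(\sqrt n)$ we also find the minimax order of the logarithmic error beyond these zones, and the exact zones in which the normal tail can be an asymptotic upper bound.

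## 1. Introduction and main results

Let $X_1,X_2,\dots$ be independent random variables with common distribution function $F$. Write $F^{-1}$ for its left-continuous inverse, $\xi_\nu=F^{-1}(\nu)$, and $F_n$ for the empirical distribution function. Fix $0<\alpha<1-\beta<1$ and a weight function $J$. The trimmed $L$-functional and the trimmed $L$-statistic are

$$
\mu(F)=\int_\alpha^{1-\beta}J(u)F^{-1}(u)\,du,\qquad L_n=\mu(F_n), \tag{1.1}
$$

and the associated asymptotic variance is

$$
\sigma^2(F)=\int_{[\alpha,1-\beta)}\int_{[\alpha,1-\beta)}J(u)J(v)(u\wedge v-uv)\,dF^{-1}(u)\,dF^{-1}(v).
$$

Suppose that $J$ is Lipschitz and that $F^{-1}$ is Hölder of order $\varepsilon\in(0,1]$ near $\alpha$ and $1-\beta$. Gribkova [7] showed that the tails of $\sqrt n(L_n-\mu)/\sigma$ are then equivalent to the normal tails for $x=o(z_n^*)$, where

$$
z_n^*=n^{\varepsilon/(2(2+\varepsilon))}.
$$

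Her proof approximates $L_n$ by a non-trimmed $L$-statistic $\widetilde L_n$ of the observations Winsorized at $\xi_\alpha$ and $\xi_{1-\beta}$. The variable $\widetilde L_n$ has the same asymptotic variance, and it has normal tails for $x=o(n^{1/6})$ whatever the value of $\varepsilon$. But it involves two unknown quantiles, so it is not a statistic.

This leads to our question. Is the loss from $n^{1/6}$ to $z_n^*$ a defect of $L_n$, or the unavoidable cost of not knowing where to Winsorize? If it is unavoidable, can it be repaired with additional observations? To make this precise, we give an estimator $n$ observations and ask only that its tails be those of a normal law with variance $\sigma^2(F)/(n-d)$. The number $d$ is a deficiency in the sense of Hodges and Lehmann [11]. We determine the attainable zones for every $d\le n/2$.

We briefly review the related work. Cramér type theorems for $L$-statistics with smooth weights are due to Vandemaele and Veraverbeke [18] and Bentkus and Zitikis [1]. Trimmed $L$-statistics were treated by Callaert et al. [4] and Gribkova [7], [8]. Helmers et al. [10] obtained saddlepoint approximations for the trimmed mean, and Oliveira et al. [14] proved relative error bounds for lightly trimmed means. Each of these results concerns one particular statistic. Closest to our lower bounds is the work of Ermakov [5], [6] on arbitrary estimators in parametric models. He shows in [5] that the normal tail is a minimax lower bound for deviations $b_n$ with $nb_n^{2+\lambda}\to0$, where $\lambda$ is a smoothness index of the model. This zone has the same form as that of [7]. Our results concern what is attainable outside it.

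We now state our results. We use the following assumptions, the first two of which come from [7].

**(i)** *$J$ is Lipschitz on $[\alpha,1-\beta]$.*

**(ii)** *$F^{-1}$ is Hölder of order $\varepsilon\in(0,1]$ in neighborhoods of $\alpha$ and $1-\beta$, and $\sigma(F)>0$.*

**(iii)** *$J(\alpha)\ne0$ or $J(1-\beta)\neq0$.*

**(iv)** *$d=d_n$ is an integer with $0\le d\le n/2$, and $z=z_n$ satisfies $z_n\to\infty$, $z_n=o(\sqrt n)$.*

For $M>1/(\alpha\wedge\beta)$, let $\mathcal F_M$ be the class of all $F$ such that $\xi_{1-\beta}-\xi_\alpha\le M$, $\sigma(F)\ge1/M$ and

$$
|F^{-1}(u)-\xi_\nu|\le M|u-\nu|^\varepsilon\quad\text{for } |u-\nu|\le 1/M,\ \ \nu\in\{\alpha,1-\beta\}.
$$

Every $F$ satisfying (ii) belongs to some $\mathcal F_M$.

An *estimator* $T_n$ is any measurable function of $X_1,\dots,X_n$ and, possibly, of an independent randomization. It may depend on everything except $F$. Put $N=n-d$ and $\bar\Phi=1-\Phi$, where $\Phi$ is the standard normal distribution function. Define

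$$
Q_n^\pm(x,F)=\frac{\mathbf P_F\{\pm\sqrt N\,(T_n-\mu(F))/\sigma(F)>x\}}{\bar\Phi(x)},\qquad
\mathcal E_n(T_n,F)=\sup_{0\le x\le z_n}\max_\pm|\log Q_n^\pm(x,F)|. \tag{1.2}
$$

We say that $T_n$ has *normal tails in $[0,z_n]$* under $F$ if $\mathcal E_n(T_n,F)\to0$.

Next we define the estimator that widens the zone. Let $J_0=J$ on $[\alpha,1-\beta)$ and $J_0=0$ elsewhere. For a distribution function $G$ put

$$
\psi_G(x)=\int_{\mathbb R} J_0(G(y))\,[G(y)-\mathbf 1\{x\le y\}]\,dy. \tag{1.3}
$$

This function depends on $x$ only through its value Winsorized at $G^{-1}(\alpha)$ and $G^{-1}(1-\beta)$. Let $\widehat F$ be the empirical distribution function of the last $d$ observations, and let $\widehat\psi=\psi_{\widehat F}$. Set

$$
T_{n,d}=\mu(\widehat F)+\Delta-\frac{\widehat\gamma\,\Delta^2}{6},\qquad
\Delta=\frac1N\sum_{i=1}^N\widehat\psi(X_i),\qquad
\widehat\gamma=\frac{\int\widehat\psi^3\,d\widehat F}{(\int\widehat\psi^2\,d\widehat F)^2}, \tag{1.4}
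$$

with $0/0=0$. For $J\equiv1$, the sum $\mu(\widehat F)+\Delta$ is the mean of $X_1,\dots,X_N$ Winsorized at the held-out quantiles, minus $\alpha\widehat F^{-1}(\alpha)+\beta\widehat F^{-1}(1-\beta)$. The last term of $T_{n,d}$ corrects for skewness.

**Theorem 1.1.** *Assume* (i), (iii) *and* (iv). *A sequence of estimators with normal tails in $[0,z_n]$ under every $F$ satisfying* (ii) *exists if and only if*

$$
z_n=o\bigl(\max\{z_n^*,\ d_n^{\varepsilon/4}\}\bigr). \tag{1.5}
$$

*More precisely:*

(a) *If (1.5) holds, take $T_n=L_N$ when $d<n^{2/(2+\varepsilon)}$ and $T_n=T_{n,d}$ otherwise. Then $\mathcal E_n(T_n,F)\to0$ uniformly on each class $\mathcal F_M$.*

(b) *If (1.5) fails, then for every sequence of estimators there is one fixed $F$, which has a density on $[0,1]$ and satisfies* (ii), *such that $\limsup_n\mathcal E_n(T_n,F)>0$. This remains true if only $0\le d_n<n$ is assumed.*

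The proofs are given in Section 3. We single out two consequences of Theorem 1.1.

**Corollary 1.1.** *Assume* (i) *and* (iii). *If $d_n=O(n^{2/(2+\varepsilon)})$, and in particular if $d_n=0$, then no sequence of estimators has normal tails under every $F$ satisfying* (ii) *in a zone $[0,z_n]$ with $z_n\to\infty$ and $z_n\ne o(z_n^*)$.*

**Corollary 1.2.** *Assume* (i) *and* (iii), *and let $\varepsilon<1$. Suppose that one sequence of estimators is required to have normal tails in every zone $z_n=o(n^{1/6})$ under every $F$ satisfying* (ii).

- *If $2/3<\varepsilon<1$, a deficiency of order $n^{2/(3\varepsilon)}=o(n)$ is necessary and sufficient.*
- *If $\varepsilon=2/3$, a deficiency of order $n$ is necessary and sufficient.*
- *If $\varepsilon<2/3$, no deficiency $d_n<n$ is sufficient.*

By Corollary 1.1, the exponent of [7] belongs to the estimation problem itself. On the scale $\sigma/\sqrt n$ it cannot be improved by other coefficients, bias correction, cross-fitting or randomization. On the other hand, Theorem 1.1 shows that every zone $o(n^{\varepsilon/4})$ can be reached with $d=o(n)$, that is, with no loss of first-order efficiency. For $\varepsilon=1$ this replaces $n^{1/6}$ by $n^{1/4}$.

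Our lower bounds concern the whole class (ii) and the non-random scale $\sigma(F)/\sqrt N$. They say nothing about Studentized statistics, or about normalization by the exact variance of $T_n$.

The next theorem measures the error outside the zone (1.5). Put

$$
r_n=\min\bigl\{z_n^{2+\varepsilon}n^{-\varepsilon/2},\ (z_n^4d_n^{-\varepsilon})^{1/(2-\varepsilon)}\bigr\}, \tag{1.6}
$$

the second term being infinite if $d_n=0$. Condition (1.5) is equivalent to $r_n\to0$.

**Theorem 1.2.** *Assume* (i), (iii) *and* (iv), *and let $M\ge M_0(J,\alpha,\beta,\varepsilon)$. If $\liminf r_n>0$, then*

$$
\inf_{T_n}\ \sup_{F\in\mathcal F_M}\mathcal E_n(T_n,F)\asymp r_n .
$$

*For each $n$, this order is attained by $L_N$ or by $T_{n,d}$.*

Finally, one may ask only that the tails be no heavier than normal. This costs less, and no estimator does better than $L_n$.

**Theorem 1.3.** *Assume* (i), (iii) *and* (iv). *A sequence of estimators such that*

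$$
\limsup_{n\to\infty}\ \sup_{0\le x\le z_n}\max_\pm Q_n^\pm(x,F)\le1 \tag{1.7}
$$

*for every $F$ satisfying* (ii) *exists if and only if*

$$
z_n=o\bigl(\max\{z_n^*,\ \sqrt n\,(d_n/n)^{1/\varepsilon}\}\bigr). \tag{1.8}
$$

*Under (1.8), one can take $T_n=L_n$.*

In particular, for $d=0$ and $z_n\neq o(z_n^*)$, every sequence of estimators has tails *heavier* than normal under some fixed $F$ satisfying (ii).

## 2. Our method (held-out Winsorization and three nearby distributions)

When $L_n$ deviates by $x\sigma/\sqrt n$, the sample quantiles are typically displaced by about $x/\sqrt n$ on the probability scale. This changes the variance by about $(x/\sqrt n)^\varepsilon$. Held-out quantiles are not involved in the deviation, and they change the variance only by about $d^{-\varepsilon/2}$. Lemma 2.1 is the expansion behind this observation. Lemma 2.2 constructs the distributions which show that nothing better can be done.

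We write $\|\cdot\|$ for the supremum norm. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $J,\alpha,\beta,\varepsilon,M$. By (1.3), $\psi_G$ is constant on $(-\infty,G^{-1}(\alpha)]$ and absolutely continuous with derivative $J_0\circ G$. Moreover,

$$
\int\psi_G\,dG=0,\qquad \int\psi_G^2\,dG=\sigma^2(G).
$$

**Lemma 2.1.** *Let $F\in\mathcal F_M$, and let $G$ be a distribution function with $\rho=\|G-F\|\le1/(2M)$. Then*

$$
\mu(G)-\mu(F)=\int\psi_F\,dG+O(\rho^{1+\varepsilon})=-\int\psi_G\,dF+O(\rho^{1+\varepsilon}), \tag{2.1}
$$

$$
\|\psi_G-\psi_F\|=O(\rho^\varepsilon),\quad \int\psi_G\,dF=O(\rho),\quad \int\psi_G^j\,dG=\int\psi_F^j\,dF+O(\rho^\varepsilon),\ \ j=2,3. \tag{2.2}
$$

**Proof.** We have $G^{-1}(u)-F^{-1}(u)=\int[\mathbf 1\{G(y)<u\}-\mathbf 1\{F(y)<u\}]\,dy$. Fubini's theorem therefore gives

$$
\mu(G)-\mu(F)-\int\psi_F\,dG=-\int_{\mathbb R}\int_{F(y)}^{G(y)}[J_0(u)-J_0(F(y))]\,du\,dy, \tag{2.3}
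$$

$$
\int\psi_F\,dG+\int\psi_G\,dF=\int_{\mathbb R}[J_0(G(y))-J_0(F(y))]\,[G(y)-F(y)]\,dy .
$$

Assume $\rho>0$, and let $E$ be the set of $y$ for which $F(y)$ is within $\rho$ of $\alpha$ or $1-\beta$. It is covered by the two intervals $[F^{-1}(\nu-\rho),F^{-1}(\nu+2\rho)]$, $\nu\in\{\alpha,1-\beta\}$. Each of them has length at most $3M\rho^\varepsilon$. If $|u-F(y)|\le\rho$, then by (i)

$$
|J_0(u)-J_0(F(y))|\le\omega(y):=C\,\mathbf 1_E(y)+C\rho\,\mathbf 1_{[\xi_\alpha,\xi_{1-\beta}]}(y),\qquad \int\omega\,dy=O(\rho^\varepsilon).
$$

The right-hand sides of both identities are bounded in absolute value by $\rho\int\omega$, which proves (2.1). The first two relations in (2.2) follow from (1.3) and the same estimate. The third follows from the first, because $\psi_F^j$ has total variation $O(1)$ and hence $\int\psi_F^j\,d(G-F)=O(\rho)$. $\square$

In the rest of this section we assume that $J(\alpha)>0$. For a distribution on $[0,1]$,

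$$
\psi_F(0)=-\int_{[\alpha,1-\beta)}J(u)(1-u)\,dF^{-1}(u),\qquad \alpha\psi_F(0)^2\le\sigma^2(F)\le\|\psi_F\|^2\le\|J\|^2 .
$$

Fix a distribution $F_*$ on $[0,1]$ with $\psi_{F_*}(0)<0$ whose density is bounded and is at least some $c_*\in(0,1]$. For example, take $F_*^{-1}$ strictly increasing and piecewise linear, with nearly all of its increase just to the right of $\alpha$. Fix $y_*$ with $\alpha<F_*(y_*)<1-\beta$. By Lemma 2.1 there is $\rho_0>0$ such that $\|F-F_*\|\le\rho_0$ implies

$$
\alpha<F(y_*)<1-\beta,\qquad \psi_F(0)\le\tfrac12\psi_{F_*}(0).
$$

Let $[F]=\sup_I|I|/F(I)^\varepsilon$, where $I$ runs over the non-degenerate subintervals of $[0,1]$ and $F(I)$ is the mass of $I$. This is the Hölder constant of $F^{-1}$. For $K\ge1/c_*$, let $\mathcal A_K$ consist of the distributions on $[0,1]$ with a density $f$ such that

$$
0<\inf f\le\sup f<\infty,\qquad \inf_{[y_*,1]}f>c_*/2,\qquad \|F-F_*\|<\rho_0,\qquad [F]<3K. \tag{2.4}
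$$

Then $F_*\in\mathcal A_K$. Let $\bar{\mathcal A}_K$ be the closure of $\mathcal A_K$ in the $L^1$ distance between densities. Its members have $[F]\le3K$ and $\|F-F_*\|\le\rho_0$. Hence they satisfy (ii) and lie in one class $\mathcal F_M$, with $M$ depending on $K$.

**Lemma 2.2.** *Let $F\in\mathcal A_K$. For all small $h>0$ there are $G,G_+,G_-\in\mathcal A_K$, whose densities tend to that of $F$ in $L^1$ as $h\to0$, with the following properties. Put $\mu=\mu(G)$, $\sigma=\sigma(G)$, $g=\psi_G/\sigma$ and $k(t)=\log\int e^{tg}\,dG$. Then $\|g\|\le C$ and*

$$
dG_\pm=e^{\pm hg-k(\pm h)}\,dG, \tag{2.5}
$$

$$
\frac{\sigma(G_-)}\sigma=1+O(h),\qquad \frac{\sigma(G_+)}\sigma=1-w+o(w)+O(h), \tag{2.6}
$$

$$
\frac{\mu-\mu(G_-)}{\sigma h}=1+O(h),\qquad \frac{\mu(G_+)-\mu}{\sigma h}=1-\frac w2+o(w)+O(h), \tag{2.7}
$$

*where $cKh^\varepsilon\le w\le CKh^\varepsilon$. Here $c$, $C$ and the constants in $O(h)$ depend neither on $K$ nor on $F$.*

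**Proof.** Put $y_0=F^{-1}(\alpha)\in(0,y_*)$ and $\ell=Kh^\varepsilon\ge h$. Let $G$ have density $1$ on $[y_0-\ell,y_0)$ and density $h/\ell$ on $I_0=[y_0,y_0+\ell]$. On each of the two remaining intervals let the density be a constant multiple of $f$, chosen so that $G(y_0)=\alpha$ and $G(1)=1$. Both multipliers tend to $1$ as $h\to0$. Define $G_\pm$ by (2.5).

We first check that

$$
\limsup_{h\to0}\,[G]\le\max\{[F],2K\}. \tag{2.8}
$$

If $\varepsilon=1$, this is clear, since $[G]$ is the reciprocal of the essential infimum of the density. Let $\varepsilon<1$. Choose $s>0$ with $s^{1/\varepsilon-1}\le\frac12\min\{1,\inf f\}$. For $|I|>s$ we have $G(I)/F(I)\to1$ uniformly. For $|I|\le s$, put $\ell_1=|I\cap I_0|$ and $\ell_2=|I\setminus I_0|$. Then, for small $h$,

$$
G(I)\ge \ell_1h/\ell\ge(\ell_1/K)^{1/\varepsilon},\qquad G(I)\ge\ell_2^{1/\varepsilon}.
$$

Hence $|I|\le2KG(I)^\varepsilon$, and (2.8) follows.

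The inequalities in (2.4) are strict, so $G\in\mathcal A_K$ for small $h$, and consequently $c\le\sigma\le C$ and $\|g\|\le C$. Since $dG_\pm/dG=1\pm hg+O(h^2)$, we also have $G_\pm\in\mathcal A_K$ for small $h$, and $\|G_\pm-G\|=O(h)$.

Next we locate the quantiles. Put $p=-\int_0^{y_0}g\,dG=-\alpha g(0)$. Then $p\ge c$, and $p\le1/2$ by the Schwarz inequality. We have $G_\pm(y_0)=\alpha\mp ph+O(h^2)$, and therefore

$$
y_+:=G_+^{-1}(\alpha)=y_0+p\ell\,(1+O(h)),\qquad G_-^{-1}(\alpha)=y_0+O(h).
$$

The $(1-\beta)$-quantiles of $G$ and $G_\pm$ lie in $[y_*,1]$, so they differ by $O(h)$. Thus all intervals between corresponding quantiles of $G$ and $G_\pm$ have length $O(h)$, except for $[y_0,y_+)$. Put $w=J(\alpha)p^2\ell/\sigma$.

Outside these intervals, the integrands in (1.3) for $G$ and $G_\pm$ differ by $O(h)$, and they vanish outside $[0,1]$. Hence, uniformly in $x$,

$$
\psi_{G_-}=\psi_G+O(h),\qquad \psi_{G_+}=\psi_G+\chi+O(h),\qquad \chi(x)=-\int_{y_0}^{y_+}J(G(y))[G(y)-\mathbf 1\{x\le y\}]\,dy .
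$$

Here $\|\chi\|=O(\ell)$. Since $G(I_0)=h$,

$$
\int\psi_G\chi\,dG=\int_{y_0}^{y_+}J(G(y))\Bigl(\int_0^y\psi_G\,dG\Bigr)dy=-J(\alpha)\,p\sigma\cdot p\ell\,(1+o(1))=-\sigma^2w\,(1+o(1)).
$$

As $\sigma^2(G_\pm)=\int\psi_{G_\pm}^2\,dG+O(h)$, this proves (2.6).

Finally, apply (2.3) to the pair $G$, $G_\pm$, noting that $\int\psi_G\,dG_\pm=\pm\sigma h+O(h^2)$. The inner integral in (2.3) is $O(h)$ everywhere, and it is $O(h^2)$ outside the intervals between corresponding quantiles. So the right-hand side of (2.3) is $O(h^2)$, apart from the contribution of $[y_0,y_+)$ in the case of $G_+$. This contribution equals

$$
-J(\alpha)\int_{y_0}^{y_+}(\alpha-G_+(y))\,dy+O(h^2)=-\tfrac12J(\alpha)p^2h\ell\,(1+o(1))+O(h^2).
$$

This gives (2.7). $\square$

Several of our tools are borrowed. Identity (2.3) is the usual differential of an $L$-functional (Boos [3]). One-step estimators with a small independent pilot sample go back to Bickel [2] and Schick [17]. Winsorizing one part of a sample at the quantiles of another is used by Lugosi and Mendelson [12]. Removing skewness by a quadratic transformation is also classical; see Hall [9]. The lower bounds below use the log-convexity of Laplace transforms, Le Cam's two-point method and Baire's theorem.

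## 3. Proof of Theorems 1.1–1.3

We use two known results. The first is the Dvoretzky–Kiefer–Wolfowitz inequality in Massart's form [13]: for every $F$ and $v>0$,

$$
\mathbf P\{\sqrt n\,\|F_n-F\|>v\}\le2e^{-2v^2}. \tag{3.1}
$$

The second is Cramér's theorem ([15, Ch. VIII]; for uniform constants see [16, Ch. 3]). Let $\zeta_i$ be i.i.d. with mean $0$, variance $1$, third moment $\kappa$ and $|\zeta_i|\le B$. Put $S=n^{-1/2}\sum_{i\le n}\zeta_i$ and $y^+=\max(y,0)$. Then, for $n\ge n_0$ and $y\le c\sqrt n$,

$$
\log\mathbf P\{S>y\}=\log\bar\Phi(y)+\frac{\kappa(y^+)^3}{6\sqrt n}+O\Bigl(\frac{(y^+)^4}{n}+\frac{1+y^+}{\sqrt n}\Bigr), \tag{3.2}
$$

where $n_0$, $c$ and the implied constant depend only on $B$. For $y<0$ this is the Berry–Esseen theorem.

We also use the standard facts that $|(\log\bar\Phi)'(y)|\le1+|y|$, that $(\log\bar\Phi)'(y)=-y+O(1/(1+y))$ for $y\ge0$, and that $e^{y^2/2}\bar\Phi(y)$ is decreasing and asymptotic to $1/(y\sqrt{2\pi})$.

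Replacing $J$ by $-J$ changes the signs of $\mu$, $L_n$ and $T_{n,d}$. So it suffices to study the right tails of these two estimators. In the lower bounds we may assume $J(\alpha)>0$. Indeed, we can change the signs of $J$ and $T_n$, and the substitution $X_i\mapsto1-X_i$ interchanges the trimming points.

**Lemma 3.1.** *Uniformly in $F\in\mathcal F_M$ and $0\le x\le z_n$,*

$$
\Bigl|\log\frac{\mathbf P\{\sqrt n(L_n-\mu)/\sigma>x\}}{\bar\Phi(x)}\Bigr|\le Cx^{2+\varepsilon}n^{-\varepsilon/2}+o(1).
$$

**Proof.** Put $v=\max(x,\log n)$ and $S=n^{-1/2}\sum_{i\le n}\psi_F(X_i)/\sigma$. By (2.1) and (3.1), outside an event of probability at most $2e^{-2v^2}$,

$$
|\sqrt n(L_n-\mu)/\sigma-S|\le\delta:=Cv^{1+\varepsilon}n^{-\varepsilon/2}=o(v).
$$

By (3.2), and since $v^3/\sqrt n\le v^{2+\varepsilon}n^{-\varepsilon/2}$,

$$
\mathbf P\{S>x\pm\delta\}=\bar\Phi(x)\exp\{O(v^{2+\varepsilon}n^{-\varepsilon/2})\}.
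$$

This is at least $e^{-v^2}$ for large $n$, so the exceptional event is negligible. $\square$

**Lemma 3.2.** *Let $F\in\mathcal F_M$ and $\rho=\|\widehat F-F\|$. For large $n$ and $0\le x\le z$, on the event where $\rho\le c$ and $\sqrt n\rho^{1+\varepsilon}\le z$,*

$$
\Bigl|\log\frac{\mathbf P\{\sqrt N(T_{n,d}-\mu)/\sigma>x\mid\widehat F\}}{\bar\Phi(x)}\Bigr|
\le C\Bigl(z^2\rho^\varepsilon+z\sqrt n\rho^{1+\varepsilon}+\frac{z^4}n+\frac z{\sqrt n}\Bigr). \tag{3.3}
$$

**Proof.** We argue conditionally on $\widehat F$. Put

$$
b=\int\widehat\psi\,dF,\qquad \widetilde\sigma^2=\int(\widehat\psi-b)^2\,dF,\qquad \zeta_i=\frac{\widehat\psi(X_i)-b}{\widetilde\sigma},\qquad S=\frac1{\sqrt N}\sum_{i\le N}\zeta_i,
$$

and let $\kappa$ be the third moment of $\zeta_1$. By Lemma 2.1, if $c$ is small, then $|\zeta_i|\le C$ and

$$
b=O(\rho),\qquad \mu(\widehat F)+b=\mu+O(\rho^{1+\varepsilon}),\qquad\widetilde\sigma=\sigma+O(\rho^\varepsilon),\qquad\widehat\gamma\sigma=\kappa+O(\rho^\varepsilon).
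$$

Substituting $\Delta=b+\widetilde\sigma S/\sqrt N$ into (1.4), we obtain $\sqrt N(T_{n,d}-\mu)/\sigma=q(S)$, where

$$
q(y)=a_0+a_1y-\frac{a_2y^2}{6\sqrt N},\qquad a_0=O(\sqrt n\rho^{1+\varepsilon}),\quad a_1=1+O(\rho^\varepsilon),\quad a_2=\kappa+O(\rho^\varepsilon).
$$

For a suitable constant $c'>0$ we have $q'\ge1/2$ on $[-c'\sqrt N,c'\sqrt N]$. By Hoeffding's inequality, $S$ falls outside this interval with probability at most $2e^{-cn}$.

Put $u_0=x+\kappa x^2/(6\sqrt N)$. Then

$$
q(u_0)-x=O(\delta),\qquad \delta:=\sqrt n\rho^{1+\varepsilon}+z\rho^\varepsilon+z^3/n\le3z .
$$

Since $z=o(\sqrt n)$, the equation $q(u)=x$ has a root $u=u_0+O(\delta)$ in the above interval. The events $\{q(S)>x\}$ and $\{S>u\}$ coincide up to probability $2e^{-cn}$.

The function $\Lambda(y)=\log\bar\Phi(y)+\kappa(y^+)^3/(6\sqrt N)$ has derivative $O(z)$ for $y=O(z)$. Hence $\Lambda(u)=\Lambda(u_0)+O(z\delta)$. Moreover,

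$$
\log\bar\Phi(u_0)-\log\bar\Phi(x)=-\frac{\kappa x^3}{6\sqrt N}+O\Bigl(\frac{z^4}n+\frac z{\sqrt n}\Bigr),
$$

so the cubic terms cancel and $\Lambda(u_0)=\log\bar\Phi(x)+O(z^4/n+z/\sqrt n)$. Now (3.2) gives the bound (3.3) for $\mathbf P\{S>u\}$. This probability is at least $e^{-Cz^2}$, so the term $2e^{-cn}$ is absorbed by the error $z/\sqrt n$. $\square$

**Lemma 3.3.** *Let $J(\alpha)>0$ and $0\le d<n$, and let $K$ be large enough, depending only on $J,\alpha,\beta,\varepsilon$. Suppose that $r_n\ge r_0>0$ along a subsequence. There are $c_1>0$ and a sequence $h=h(n)\to0$ such that the following holds for every $F\in\mathcal A_K$ and all large $n$ in the subsequence. For every estimator $T_n$, one of the distributions $H\in\{G,G_+,G_-\}$ of Lemma 2.2 satisfies*

$$
|\log Q_n^+(x,H)|>c_1r_n\quad\text{for some }x\in(0,z).
$$

**Proof.** Put $e_\pm=\sigma(G_\pm)/\sigma-1$. By (2.6) and (2.7), we can fix $K$ so that, for small $h$,

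$$
e_++e_-\le-h^\varepsilon,\qquad e_\pm=O(h^\varepsilon),\qquad \mu(G_\pm)-\mu=\pm\sigma h\,(1+O(h^\varepsilon)). \tag{3.4}
$$

In the rest of the proof, constants may depend on $K$, but not on $F$.

Let $h_n=\min\{z/\sqrt n,\ (z^2/d)^{1/(2-\varepsilon)}\}$. Then $h_n\to0$, $r_n=z^2h_n^\varepsilon$ and $dh_n^2\le r_n$. For a number $\eta\in(0,1/8]$ to be chosen below, set

$$
h=\eta h_n,\qquad x_0=z/2,\qquad a=\sqrt Nh\le2\eta x_0,\qquad t=\mu+x_0\sigma/\sqrt N .
$$

By (2.5), the $n$-fold product of $G$ is the geometric mean of those of $G_+$ and $G_-$, multiplied by $\exp\{n[k(h)+k(-h)]/2\}$. Also $k(h)+k(-h)=h^2+O(h^4)$. The Schwarz inequality therefore gives

$$
\mathbf P_G\{T_n>t\}\le e^{nh^2/2+Cnh^4}\sqrt{\mathbf P_{G_+}\{T_n>t\}\,\mathbf P_{G_-}\{T_n>t\}}. \tag{3.5}
$$

Here $nh^4\le z^2h^2=o(r_n)$.

Under $G_\pm$, the threshold $t$ corresponds to the normalized value

$$
x_\pm=\frac{\sqrt N\,(t-\mu(G_\pm))}{\sigma(G_\pm)}=\frac{x_0\mp a+O(ah^\varepsilon)}{1+e_\pm},
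$$

which lies in $(z/4,3z/4)$ for large $n$. By (3.4),

$$
x_\pm^2=(x_0\mp a)^2-2x_0^2e_\pm+O(ax_0h^\varepsilon)+o(r_n),\qquad \frac{x_+x_-}{x_0^2}=1-\frac{a^2}{x_0^2}+o(1).
$$

Using the asymptotics of $\bar\Phi$, the inequality $e_++e_-\le-h^\varepsilon$ and $r_n\ge r_0$, we obtain

$$
\begin{aligned}
\log\frac{\bar\Phi(x_0)}{\sqrt{\bar\Phi(x_+)\bar\Phi(x_-)}}
&=\frac{x_+^2+x_-^2}4-\frac{x_0^2}2+\frac12\log\frac{x_+x_-}{x_0^2}+o(1)\\
&\ge\frac{Nh^2}2+r_n\Bigl(\frac{\eta^\varepsilon}8-C\eta^{1+\varepsilon}-\frac{4\eta^2}{r_0}-o(1)\Bigr).
\end{aligned} \tag{3.6}
$$

Let $\Gamma$ be the largest of $|\log Q_n^+(x_0,G)|$ and $|\log Q_n^+(x_\pm,G_\pm)|$. By (3.5), the left-hand side of (3.6) is at most $2\Gamma+nh^2/2+o(r_n)$. Since $(n-N)h^2=dh^2\le\eta^2r_n$, it follows that

$$
2\Gamma\ge r_n\Bigl(\frac{\eta^\varepsilon}8-C\eta^{1+\varepsilon}-\frac{4\eta^2}{r_0}-\frac{\eta^2}2-o(1)\Bigr).
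$$

Choose $\eta$, independently of $F$, so small that the bracket exceeds $\eta^\varepsilon/10$ for large $n$. The lemma follows with $c_1=\eta^\varepsilon/20$. $\square$

**Proof of Theorem 1.1.** (a) For those $n$ with $d<n^{2/(2+\varepsilon)}$, the maximum in (1.5) equals $z_n^*$. The claim then follows from Lemma 3.1, applied to the first $N$ observations.

For the other $n$, we have $\tau_n:=zd^{-\varepsilon/4}\to0$ and $\sqrt n\le d^{(2+\varepsilon)/4}$. Put $D=\sqrt d\,\|\widehat F-F\|$. Then

$$
z^2\rho^\varepsilon=\tau_n^2D^\varepsilon,\qquad z\sqrt n\rho^{1+\varepsilon}\le\tau_nD^{1+\varepsilon},\qquad z^4/n\le\tau_n^4 .
$$

On the event $\{D\le z\}$, the conditions of Lemma 3.2 hold for large $n$. The right-hand side of (3.3) is then at most $\eta_n(1+D^2)$, where $\eta_n\to0$ is non-random. By (3.1),

$$
\mathbf E\bigl[e^{\pm\eta_n(1+D^2)}\mathbf 1\{D\le z\}\bigr]\to1,\qquad \mathbf P\{D>z\}=o(\bar\Phi(z)),
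$$

uniformly in $F$. Integrating over $\widehat F$ proves (a).

(b) If (1.5) fails, then $r_n\ge r_0>0$ along a subsequence. Fix a sequence of estimators, and take $K$ and $c_1$ from Lemma 3.3. Let $O_j$ be the set of $F\in\bar{\mathcal A}_K$ such that $|\log Q_n^+(x,F)|>c_1r_n$ for some $n\ge j$ in the subsequence and some $x\in(0,z_n)$.

For fixed $n$ and $t$, the probability $\mathbf P_F\{T_n>t\}$ is continuous in the $L^1$ distance. By Lemma 2.1, so is $\sqrt N(t-\mu(F))/\sigma(F)$. Hence $O_j$ is open. By Lemmas 2.2 and 3.3 it is dense in $\bar{\mathcal A}_K$.

The space $\bar{\mathcal A}_K$ is complete, so by Baire's theorem there is an $F$ in all the sets $O_j$. This $F$ has a density, satisfies (ii), and has $\limsup\mathcal E_n(T_n,F)\ge c_1r_0$. $\square$

Corollary 1.1 is immediate, since $d_n^{\varepsilon/4}=O(z_n^*)$ under its assumption. For Corollary 1.2, note that $z_n^*=o(n^{1/6})$ when $\varepsilon<1$. So (1.5) holds for all $z_n=o(n^{1/6})$ exactly when $\liminf d_n\,n^{-2/(3\varepsilon)}>0$. The estimator in Theorem 1.1(a) does not depend on $z_n$, and the corollary follows.

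**Proof of Theorem 1.2.** The lower bound is Lemma 3.3 with $F=F_*$, where $M_0$ is chosen so that $\mathcal A_K\subset\mathcal F_{M_0}$.

For the upper bound, put $h=(z^2/d)^{1/(2-\varepsilon)}$, and let $\lambda\in(0,1/2]$ be a small constant. If $h>\lambda z/\sqrt n$, then $z^{2+\varepsilon}n^{-\varepsilon/2}\le\lambda^{-\varepsilon}r_n$. Lemma 3.1 then gives $\mathcal E_n(L_N,F)\le Cr_n+o(1)$.

Now let $h\le\lambda z/\sqrt n$. Then $r_n=z^2h^\varepsilon=dh^2\le z^2$ and $z^2/d\to0$. With $v=\rho/h$ and $D=\sqrt d\,\rho$, we have $D^2=r_nv^2$ and

$$
z^2\rho^\varepsilon=r_nv^\varepsilon,\qquad z\sqrt n\rho^{1+\varepsilon}\le\lambda r_nv^{1+\varepsilon}\le\lambda(r_n+D^2),\qquad \frac{z^4}n\le z^2h^{2-\varepsilon}\le r_n .
$$

In particular, Lemma 3.2 applies on $\{D\le z\}$. If $\lambda$ is small enough, Young's inequality shows that the right-hand side of (3.3) is at most $C(1+r_n)+D^2$. By (3.1), $\mathbf Ee^{D^2}\le C$ and $\mathbf P\{D\le1\}\ge1/2$. Therefore

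$$
\tfrac12e^{-C(1+r_n)-1}\le Q_n^+(x,F)\le Ce^{C(1+r_n)}+\frac{\mathbf P\{D>z\}}{\bar\Phi(z)} .
$$

The last term tends to zero. Since $\liminf r_n>0$, we conclude that $\mathcal E_n(T_{n,d},F)=O(r_n)$ uniformly on $\mathcal F_M$. $\square$

**Proof of Theorem 1.3.** *Sufficiency.* Let $F\in\mathcal F_M$ and $T_n=L_n$. Apply Lemma 3.1 at the point $x'=x\sqrt{n/N}\le\sqrt2\,x$. Since $\bar\Phi(x')\le\bar\Phi(x)e^{-x^2d/(2n)}$, we get

$$
\log Q_n^+(x,F)\le x^2\Bigl[C\Bigl(\frac z{\sqrt n}\Bigr)^\varepsilon-\frac d{2n}\Bigr]+o(1).
$$

Along those $n$ for which the maximum in (1.8) equals its second term, the bracket is eventually negative. Along the other $n$, we have $z^{2+\varepsilon}n^{-\varepsilon/2}\to0$. This proves (1.7).

*Necessity.* If (1.8) fails, there are $r_0,B>0$ such that, along a subsequence,

$$
z^{2+\varepsilon}n^{-\varepsilon/2}\ge r_0,\qquad d/n\le B(z/\sqrt n)^\varepsilon .
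$$

Let $F\in\mathcal A_K$, and apply Lemma 2.2 with $h=z/(2\sqrt n)$. Put $a=\sqrt n\,h=z/2$. Choose $t$ so that

$$
\frac{t-\mu(G_-)}{\sigma(G_-)}=\frac{\mu(G_+)-t}{\sigma(G_+)}=\frac{\mu(G_+)-\mu(G_-)}{\sigma(G_+)+\sigma(G_-)}.
$$

By (2.6) and (2.7), this common value is $h\,[1+w/4+o(w)+O(h)]$. Also $\sqrt{N/n}\ge1-2Bh^\varepsilon$ and $w\ge cKh^\varepsilon$. Hence, if $K$ is large enough in terms of $B$, then for large $n$ the common value multiplied by $\sqrt N$ exceeds

$$
x:=a(1+w/6)\in(0,z).
$$

It follows that

$$
\bar\Phi(x)\,Q_n^+(x,G_-)\ge\mathbf P_{G_-}\{T_n>t\},\qquad \bar\Phi(x)\,Q_n^-(x,G_+)\ge\mathbf P_{G_+}\{T_n\le t\}. \tag{3.7}
$$

Put $S=n^{-1/2}\sum_{i\le n}g(X_i)$. By (2.5) and the Berry–Esseen theorem,

$$
e^{nk(-h)}\mathbf P_{G_-}\{T_n>t\}+e^{nk(h)}\mathbf P_{G_+}\{T_n\le t\}\ge\mathbf E_Ge^{-a|S|}=2e^{a^2/2}\bar\Phi(a)+O(n^{-1/2}).
$$

The main term on the right is of order $1/a$, so it dominates the remainder. Moreover, $nk(\pm h)\le a^2/2+Ca^2h$, with $C$ independent of $K$. Thus one of the two probabilities in (3.7) is at least $\bar\Phi(a)e^{-Ca^2h-o(1)}$.

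On the other hand, $\bar\Phi(x)\le\bar\Phi(a)e^{-a^2w/6}$. Increasing $K$ if necessary, we obtain

$$
\log\max\{Q_n^+(x,G_-),\,Q_n^-(x,G_+)\}\ge a^2\Bigl(\frac w6-Ch\Bigr)-o(1)\ge a^2h^\varepsilon-o(1)>\frac{r_0}{10}
$$

for all large $n$ in the subsequence and for every estimator.

Now fix a sequence of estimators. For each $j$, consider the set of $F\in\bar{\mathcal A}_K$ such that $\max_\pm Q_n^\pm(x,F)>e^{r_0/10}$ for some $n\ge j$ and some $x\in(0,z_n)$. We have just shown that this set is dense, and it is open as in the proof of Theorem 1.1(b). Baire's theorem yields one fixed $F$ which satisfies (ii) and violates (1.7). $\square$
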